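# How Many Modes Should Be Changed at a Time? Sharp Iteration Counts for Mode Insertion in Convex Two-Mode Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study descent algorithms for optimal mode scheduling that overwrite the current schedule on at most $m$ time-intervals per iteration and accept steps by an Armijo test. The systems have two modes, a single additive input and relative degree $r$. They are linear up to a smooth output nonlinearity, and their Hamiltonian is strongly convex in the output. When the relaxed optimum has a sliding mode, the number of iterations needed to come within $\epsilon$ of the optimal cost, from the worst initial schedule, has exact order $\epsilon^{-(r+1-m)/r}$ for $m\le r$ and $\epsilon^{-1/(2r)}$ for every fixed $m\ge r+1$. Thus each additional simultaneous insertion improves the exponent until there are $r+1$ of them. The upper bounds are attained by a conceptual algorithm based on the insertion gradient, with no assumption on the structure of the optimal control. The lower bounds hold for every rule of choosing the insertions.

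**Keywords.** Switched-mode systems, optimal control, mode insertion, Armijo test, sliding modes, iteration complexity.

## I. Introduction

Consider an autonomous switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0,\tag{1}$$

whose input $v:[0,T]\to V$ takes values in a finite set of modes and switches finitely many times. The scheduling problem is to choose $v$ so as to minimize

$$J:=\int_0^T L(y)\,dt,\tag{2}$$

where $y$ is the state or an output of it. Often the infimum is not attained, because the solution of the relaxed problem contains a sliding mode.

One approach solves the relaxed problem and rounds its solution [3], [16]. Another, which goes back to the strong-variation methods of [14], improves an actual schedule by inserting modes into it. The algorithms in [2], [9] alternate a single insertion with an optimization of the switching times. Wardi, Egerstedt and Hale [1] removed the inner optimization and changed the modes on many intervals at once, on the grounds that changing them one at a time is inefficient. Their sufficient-descent estimate, however, does not depend on the number of intervals (see also [18]), so it does not measure this advantage. Convergence has since been established for projection-based scheduling [4], binary trust-region descent [10], [13], and a related topological-derivative method [19]. To our knowledge, no earlier work determines how the speed depends on the number of intervals changed.

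This paper asks how many modes should be changed at a time. We answer the question for the two-mode, convex problems of relative degree $r$ specified in Section II, and for steps that pass an Armijo test. Define

$$\kappa_m:=\begin{cases}(r+1-m)/r,&1\le m\le r,\\ 1/(2r),&m\ge r+1.\end{cases}$$

The results are as follows.

1) An algorithm making at most $m$ insertions per iteration reaches accuracy $\epsilon$ in $O(\epsilon^{-\kappa_m})$ iterations, uniformly in the initial schedule.
2) If there is a sliding mode, no such method has a better worst-case order.
3) If there is a sliding mode, the cost gap $O(k^{-2r})$ obtained after $k$ iterations with $m=r+1$ has the best order possible for schedules with $O(k)$ switchings. No run with $m\le r$ attains this rate, from any initial schedule.

The reason is that $m$ insertions can cancel $m-1$ moments of the change in the input, and no more. With $r$ moments canceled, their leading effect on the output is confined to the window where they are made.

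Several ideas in the proofs have antecedents. Splitting a descent direction into sign-compatible elementary pieces goes back to Rockafellar [15] and is used for coordinate descent in [17]. Averaging over the pieces is standard for greedy algorithms [7]. Our reduction to boundedly many intervals resembles the finiteness principles for smooth selection [8], although we do not use them. The lower bound for individual runs is in the spirit of Canon and Cullum's bound for the Frank–Wolfe method [5]. The main new step is to obtain pieces made of only $m$ actual intervals, with the sharp bound on their effect on the output.

Section II states the problem and collects preliminary facts. Section III presents the algorithm and its rate, Section IV proves the lower bounds, and Section V gives examples and limitations. The longer proofs of lemmas are in the appendix.

## II. Problem Formulation and Preliminary Results

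Let $V=\{0,1\}$, and let (1) have the form

$$\dot x=Ax+g(y)+bv,\qquad y=Wx,\tag{3}$$

where $A$ and $W$ are matrices and $b$ is a vector. A *schedule* is a function $v:[0,T]\to V$ with finitely many switchings. A *relaxed control* is a measurable function $u:[0,T]\to[0,1]$. Functions that agree almost everywhere are identified. The costate of $u$ is given by

$$\dot p_u=-A^\top p_u-W^\top\big(g'(y)^\top p_u+\nabla L(y)\big),\qquad p_u(T)=0,$$

and its switching function is $\phi_u:=b^\top p_u$. The insertion gradient of [1], for mode $w$ at time $s$, is $(w-v(s))\phi_v(s)$. We denote its infimum over $s$ and $w$ by $D_v$.

The following two assumptions are in force throughout.

*Assumption 1:* For some $r\ge1$, $WA^jb=0$ for $0\le j<r-1$, and $WA^{r-1}b\ne0$. The functions $g$ and $L$ are $C^{r+1}$, and $g$ grows at most linearly.

*Assumption 2:* There is a compact convex set containing the outputs of all relaxed controls, on which the Hessian of $y\mapsto L(y)+p_u(t)^\top g(y)$ is positive definite, uniformly in $u$ and $t$.

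If $L$ is strongly convex, Assumption 2 holds for every $T$ when $g$ is affine, and for small $T$ otherwise.

Functions are extended by zero outside their domains. We write $\langle\psi,\delta\rangle:=\int\psi\delta$ and define

$$(I\delta)(t):=\int_{-\infty}^t\delta,\qquad \|\delta\|_*:=\|I^r\delta\|_{L^2(0,T)},$$

with the same notation for measures. The letters $c$ and $C$ denote positive constants that may depend on the problem and on the algorithm's parameters, but not on the schedule.

*Lemma 1:* There are $c_0,c_1,c_2>0$ such that, for all relaxed controls $u$ and $u+\delta$,

$$\frac{c_0}2\|\delta\|_*^2\le J(u+\delta)-J(u)-\langle\phi_u,\delta\rangle\le\frac{c_1}2\|\delta\|_*^2.\tag{4}$$

Moreover, $\phi_u\in W^{2r,\infty}(0,T)$ and $\|\phi_u^{(2r)}\|_\infty\le c_2$.

*Proof:* See the appendix. ∎

Nothing else about the system will be used. By (4), $J$ is strictly convex and weakly lower semicontinuous, so it has a unique relaxed minimizer $u^*$. This minimizer satisfies $\langle\phi_{u^*},u-u^*\rangle\ge0$ for every $u$. The gap $\Delta(u):=J(u)-J(u^*)$ is bounded, and (4) gives

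$$\frac{c_0}2\|u-u^*\|_*^2\le\Delta(u)\le\langle\phi_u,u-u^*\rangle.\tag{5}$$

We say that the problem *has a sliding mode* if $0<u^*<1$ on a set of positive measure.

### A. Insertions and the Armijo Test

An *$m$-insertion* at a schedule $v$ is a function

$$\delta=\sum_{i=1}^m(w_i-v)1_{E_i},$$

where $w_i\in V$ and the $E_i$ are disjoint, possibly empty intervals. The schedule $v+\delta$ has at most $2m$ more switchings than $v$. Also, $\delta$ has at most $m-1$ *sign changes*, meaning that the line can be cut into $m$ intervals on each of which $\delta\ge0$ or $\delta\le0$.

Fix $\alpha\in(0,1)$. Our Armijo test is

$$J(v+\delta)-J(v)\le\alpha\langle\phi_v,\delta\rangle.\tag{6}$$

The test in [1] has $\alpha\|\delta\|_{L^1}D_v$ on the right, and hence implies (6).

Under (6), the middle term of (4) is at most $-(1-\alpha)\langle\phi_v,\delta\rangle$. Therefore

$$J(v)-J(v+\delta)\ge\frac{\alpha c_0}{2(1-\alpha)}\|\delta\|_*^2.\tag{7}$$

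An *$m$-run* is a sequence $v_{k+1}=v_k+\delta_k$ in which every $\delta_k$ is an $m$-insertion at $v_k$ satisfying (6).

### B. Two Facts about Moments

A compactly supported function or measure $\rho$ has *$j$ vanishing moments* if it annihilates the polynomials of degree less than $j$. In that case $I^j\rho$ vanishes outside every interval containing the support of $\rho$. The next lemma is a classical fact about Markov's moment problem [11].

*Lemma 2:* Let $B$ be an interval of length at most $h$, let $e$ be bounded and of one sign on $B$, and let $\theta:B\to[0,1]$ be measurable. There is a set $E\subset B$ such that $1_E$ switches at most $2r$ times in $B$ and $\rho:=(1_E-\theta)e$ has $2r$ vanishing moments. Consequently $|I^j\rho|\le\|e\|_\infty h^j$ for $j\le2r$. If $B\subset[0,T]$, then $|\langle\phi_u,\rho\rangle|\le c_2\|e\|_\infty h^{2r+1}$ for every $u$.

*Proof:* The vectors $(\int_B\theta' t^j|e|\,dt)_{j=0}^{2r}$, with $0\le\theta'\le1$, form a compact convex set. Among those whose first $2r$ coordinates agree with the ones given by $\theta$, take the one with the largest last coordinate. It is a boundary point, so the corresponding $\theta'$ maximizes $\int_B\theta'P|e|$ for some nonzero polynomial $P$ of degree at most $2r$. Hence $\theta'=1_{\{P>0\}}$ almost everywhere on $\{e\neq0\}$, and we take $E=B\cap\{P>0\}$. The bounds follow by integration and by integration by parts. ∎

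Divide $[0,T]$ into $N$ *cells* of length $h=T/N$, and apply Lemma 2 on each cell with $e=1$ and $\theta=u^*$. This gives a schedule $v^h$ with at most $2r+1$ constant pieces per cell. For every $u$,

$$\|v^h-u^*\|_*\le\sqrt T\,h^r,\qquad|\langle\phi_u,v^h-u^*\rangle|\le c_2Th^{2r},\qquad\Delta(v^h)\le Ch^{2r},\tag{8}$$

where the last bound follows from the first two and (4).

*Lemma 3:* Let $Q$ be an interval of length $H$, and let $\rho\in L^1(Q)$ have at most $l$ sign changes. Suppose that $|\langle P,\rho\rangle|\le\Lambda\|P\|_{L^\infty(Q)}$ for all polynomials $P$ of degree at most $l$. Then, for every $\psi\in W^{l,\infty}(Q)$,

$$|\langle\psi,\rho\rangle|\le\Lambda\sum_{j=0}^lH^j\|\psi^{(j)}\|_{L^\infty(Q)}.$$

*Proof:* Rescale so that $H=1$. Choose distinct $\xi_1,\dots,\xi_k\in Q$, with $k\le l$, such that $\pi\rho$ has one sign, where $\pi(t)=\prod_i(t-\xi_i)$. Newton's interpolation formula gives $\psi=P+R\pi$, where $\deg P<k$, $\|P\|_\infty\le\sum_{j<k}\|\psi^{(j)}\|_\infty$, and $\|R\|_\infty\le\|\psi^{(k)}\|_\infty$. Finally, $\int|\pi\rho|=|\langle\pi,\rho\rangle|\le\Lambda$. ∎

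## III. Sufficient-Descent Algorithm with $m$ Insertions

For a schedule $v$ and $K>0$, define the model

$$\Phi_{v,K}(\delta):=\langle\phi_v,\delta\rangle+K\|\delta\|_*^2,$$

and let $\Phi^*_{v,K}\le0$ be its infimum over the $m$-insertions at $v$. Fix $\beta\in(0,1)$.

*Algorithm 1:*

*Step 0:* Choose any schedule $v_0$, and set $k=0$.

*Step 1:* Compute $\phi_{v_k}$.

*Step 2:* For $K=1,\beta^{-1},\beta^{-2},\dots$, find an $m$-insertion $\delta$ with $\Phi_{v_k,K}(\delta)\le\frac12\Phi^*_{v_k,K}$. Let $\delta_k$ be the first of these that satisfies (6).

*Step 3:* Put $v_{k+1}:=v_k+\delta_k$, increase $k$ by one, and return to Step 1. □

*Remark 1:* Like the algorithm in [1], this one is conceptual. Step 2 calls for an approximate global minimization over $2m$ endpoints and $m$ modes. The model depends only on $v_k$, $\phi_{v_k}$, $r$ and $K$, so minimizing it requires no integration of the state equation.

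The analysis rests on two lemmas, which concern the case $m\ge2$. Set

$$n:=\min\{m-1,r\},\qquad\vartheta:=\begin{cases}0,&n<r,\\ 1/2,&n=r.\end{cases}$$

Call $\gamma$ *balanced* if it has $n$ vanishing moments, and for such $\gamma$ define the norm

$$\mathcal N(\gamma):=\sup_{\xi\in\mathbb R}\int|I^n\gamma(t)|\,|t-\xi|^{-\vartheta}dt.$$

If $\gamma$ is balanced and supported in an interval of length $H$, then

$$\mathcal N(\gamma)\le4H^{1-\vartheta}\|I^n\gamma\|_\infty.\tag{9}$$

It is convenient to allow moments to be canceled after the final time. An *extended $q$-insertion* at $v$ is a bounded function supported on at most $q$ disjoint intervals, each contained in $[0,T]$ or in $[T,2T]$. It has one sign on each interval, and on each interval in $[0,T]$ it equals $w-v$ for some $w\in V$. Its restriction to $[0,T]$ is a $q$-insertion with the same value of $\Phi_{v,K}$.

The first lemma finds a good direction supported on boundedly many intervals.

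*Lemma 4:* There is an integer $q$, depending only on $r$, with the following property. For every schedule $v$ with $\Delta:=\Delta(v)>0$, there are $h>0$ with $c\Delta\le h^{2r}\le\Delta$ and a balanced extended $q$-insertion $\gamma$ at $v$ such that

$$-\langle\phi_v,\gamma\rangle\ge c\Delta\big(h+h^{\vartheta-n}\mathcal N(\gamma)\big).\tag{10}$$

*Proof:* See the appendix. ∎

The second lemma reduces the number of intervals to $n+1$.

*Lemma 5:* Let $\gamma\neq0$ be a balanced extended $q$-insertion at $v$, and let $M\ge1$ be an integer. Then $\gamma$ is a sum of at most $q+M$ extended $(n+1)$-insertions $\delta^i$ at $v$, with

$$\sum_i\|\delta^i\|_*^2\le C\,\mathcal N(\gamma)^2/M,\tag{11}$$

where $C$ depends only on $q$, $r$ and $T$.

*Proof:* See the appendix. ∎

Together they yield the main descent estimate.

*Proposition 1:* For every $m\ge1$ and $K>0$ there is $c>0$ such that every schedule $v$ satisfies

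$$\Phi^*_{v,K}\le-c\,\Delta(v)^{1+\kappa_m}.$$

*Proof:* We may assume that $\Delta:=\Delta(v)>0$.

First let $m=1$. Split $v^h-v$ along the constant pieces $B$ of $v^h$ in the cells. This gives at most $(2r+1)N$ one-interval insertions $\delta^B$, with $\|\delta^B\|_*\le C|B|$ and $|B|\le h$. By (5) and (8),

$$\sum_B\Phi_{v,K}(\delta^B)\le-\Delta+c_2Th^{2r}+CKh.$$

The right side is at most $-\Delta/2$ for some $N\le C/\Delta$. One term is therefore at most $-c\Delta^2$, as required.

Now let $m\ge2$. Take $\gamma$ and $h$ from Lemma 4, and put $\Gamma:=-\langle\phi_v,\gamma\rangle>0$. Apply Lemma 5 with $M=\lceil2KC\mathcal N(\gamma)^2/\Gamma\rceil$, where $C$ is the constant in (11). Then $\sum_i\Phi_{v,K}(\delta^i)\le-\Gamma/2$. Since $n+1\le m$, it follows from (10) that

$$\Phi^*_{v,K}\le-\frac{\Gamma}{2(q+M)}\le-c\min\Big\{\Gamma,\frac{\Gamma^2}{\mathcal N(\gamma)^2}\Big\}\le-c\min\big\{\Delta h,\ \Delta^2h^{2\vartheta-2n}\big\}.$$

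If $n=r$, both entries of the last minimum have order $\Delta^{1+1/(2r)}$. If $n<r$, the second entry has order $\Delta^{1+(r-n)/r}=\Delta^{1+\kappa_m}$. The first entry is at least a constant multiple of it, because $\Delta$ is bounded and $\kappa_m>1/(2r)$. ∎

*Proposition 2:* Algorithm 1 generates an $m$-run, with a uniformly bounded number of trials in Step 2. There is $C$, independent of $v_0$, such that

$$\Delta(v_k)\le Ck^{-1/\kappa_m}\qquad(k\ge1).$$

*Proof:* If $(1-\alpha)K\ge c_1/2$, then by (4) the trial insertion satisfies

$$J(v_k+\delta)-J(v_k)\le\alpha\langle\phi_{v_k},\delta\rangle+(1-\alpha)\Phi_{v_k,K}(\delta)\le\alpha\langle\phi_{v_k},\delta\rangle.$$

So the accepted $K$ is at most $\bar K:=\max\{1,c_1/(2\beta(1-\alpha))\}$. Write $\Delta_k:=\Delta(v_k)$. By (6) and Proposition 1,

$$\Delta_{k+1}-\Delta_k\le\alpha\Phi_{v_k,K}(\delta_k)\le\frac\alpha2\Phi^*_{v_k,\bar K}\le-c\Delta_k^{1+\kappa_m}.$$

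As long as $\Delta_{k+1}>0$, this gives $\Delta_{k+1}^{-\kappa_m}\ge\Delta_k^{-\kappa_m}+c\kappa_m$. Summing proves the bound. ∎

*Remark 2:* No regularity of $u^*$ was assumed. It may have both bang and singular arcs, and its switchings may accumulate, as in Fuller's phenomenon.

## IV. Lower Bounds in the Presence of a Sliding Mode

To approach a sliding mode, an algorithm must replace its current switching pattern by a finer one. The next lemma provides a functional that detects the current pattern and that a single step can change only a little.

*Lemma 6:* Suppose that the problem has a sliding mode. There are $c_*,C>0$ such that, for every $N\ge1$ and every schedule $v$ with at most $N$ switchings, some smooth function $\psi$ has the following properties.

1) $\langle\psi,v-u^*\rangle\ge c_*$.
2) $|\langle\psi,u-u^*\rangle|\le CN^r\Delta(u)^{1/2}$ for every relaxed control $u$.
3) $|\langle\psi,\delta\rangle|\le CN^{m-1}\|\delta\|_*$ for every $\delta\in L^1(0,T)$ with at most $m-1$ sign changes.

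*Proof:* Choose $T'<T$ such that $2c_*:=\int_0^{T'}\min\{u^*,1-u^*\}>0$. Take a smooth function $0\le\zeta\le1$, supported in $(0,T')$, that vanishes near the switching times of $v$ and equals one on $[0,T']$ outside a set of measure at most $c_*$. We can arrange that $|\zeta^{(j)}|\le C_jN^j$ for all $j$. Put $\psi:=(2v-1)\zeta$.

Part 1 holds because $\psi(v-u^*)=\zeta|v-u^*|\ge\zeta\min\{u^*,1-u^*\}$. Part 2 follows from $r$ integrations by parts and (5).

For part 3, fix a smooth $G\ge0$ that equals one on $[0,T']$ and vanishes near $T$. Then $G\delta$ has at most $m-1$ sign changes. For polynomials $P$ of degree at most $m-1$,

$$|\langle P,G\delta\rangle|=\Big|\int_0^T(PG)^{(r)}I^r\delta\Big|\le C\|P\|_{L^\infty(0,T)}\|\delta\|_*.$$

Now apply Lemma 3 to $\langle\psi,G\delta\rangle=\langle\psi,\delta\rangle$. ∎

*Proposition 3:* Suppose that the problem has a sliding mode.

1) A schedule with at most $N$ switchings, $N\ge1$, has $\Delta(v)\ge cN^{-2r}$.
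2) Let $m\le r$. For every sufficiently small $\epsilon>0$ there is an initial schedule from which every $m$-run needs at least $c\epsilon^{-\kappa_m}$ iterations to reach $\Delta\le\epsilon$.
3) Let $\eta>2m-1$. No $m$-run, from any initial schedule, satisfies $\Delta(v_k)=O(k^{-\eta})$.

*Proof:* Part 1 follows from the first two parts of Lemma 6 with $u=v$.

For part 2, let $N:=\lfloor c'\epsilon^{-1/(2r)}\rfloor$ and $v_0:=v^{T/N}$. This schedule has at most $(2r+1)N$ switchings. Let $\psi$ be its function from Lemma 6. If $c'$ is small and $\Delta(v_k)\le\epsilon$, then $|\langle\psi,v_k-u^*\rangle|\le c_*/2$. By Lemma 6, the Cauchy–Schwarz inequality, (7) and (8),

$$\frac{c_*}2\le\sum_{j<k}|\langle\psi,\delta_j\rangle|\le CN^{m-1}\big(k\Delta(v_0)\big)^{1/2}\le CN^{m-1-r}k^{1/2}.$$

Hence $k\ge cN^{2(r+1-m)}\ge c\epsilon^{-\kappa_m}$.

For part 3, suppose that such a run exists, and allow the constants to depend on it. By (7),

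$$\sum_{k\le j<2k}\|\delta_j\|_*\le C\big(k\Delta(v_k)\big)^{1/2}\le Ck^{(1-\eta)/2}.$$

Since $\eta>1$, summing over dyadic ranges gives the same bound for $\sum_{j\ge k}\|\delta_j\|_*$. Let $\psi$ be the function associated with $v_k$, which has at most $Ck$ switchings. By Lemma 6, $\langle\psi,v_j-u^*\rangle\to0$ as $j\to\infty$, and therefore

$$c_*\le\sum_{j\ge k}|\langle\psi,\delta_j\rangle|\le Ck^{m-1+(1-\eta)/2}.$$

The right side tends to zero as $k\to\infty$, a contradiction. ∎

Let $\mathcal K_m(\epsilon)$ be the supremum, over initial schedules, of the least number of iterations in which an $m$-run can reach $\Delta\le\epsilon$.

*Corollary 1:* Suppose that Assumptions 1 and 2 hold and the problem has a sliding mode. For every fixed $m\ge1$ and all sufficiently small $\epsilon$,

$$c\,\epsilon^{-\kappa_m}\le\mathcal K_m(\epsilon)\le C\epsilon^{-\kappa_m},$$

and Algorithm 1 attains the upper bound.

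*Proof:* The upper bound is Proposition 2. For $m\le r$, the lower bound is part 2 of Proposition 3. For $m>r$, start from a constant schedule. Then $v_k$ has at most $2mk$ switchings, and part 1 applies. ∎

*Remark 3:* The proof of part 2 uses only (6) and the number of sign changes of each step. It therefore covers the algorithm of [1] on any run whose steps have at most $m-1$ sign changes, however many intervals they involve. Part 1 also applies to methods that re-optimize all the switching times after each single insertion. With a sliding mode, they cannot improve on the order $k^{-2r}$, which $r+1$ simultaneous insertions achieve without that re-optimization.

## V. Examples and Limitations

Consider the linear counterpart of the double-tank problem in [1],

$$\dot x_1=v-x_1,\qquad\dot x_2=x_1-x_2,\qquad J=\int_0^T(x_2-\bar y)^2dt,$$

with $0<\bar y<1$. The assumptions hold for every $T$ and $x_0$, with $r=2$. There is a sliding mode, for instance, when $x_0=(\bar y,\bar y)$, since then $u^*\equiv\bar y$. Whenever there is one, Corollary 1 gives the following orders.

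| Insertions per iteration | Worst-case number of iterations |
|---|---|
| $1$ | $\epsilon^{-1}$ |
| $2$ | $\epsilon^{-1/2}$ |
| any fixed $m\ge3$ | $\epsilon^{-1/4}$ |

A nonlinear example is the pendulum $\ddot y=-\sin y+v$, with $L=(y-\bar y)^2$, started at rest at $\bar y\in(0,\pi/2)$. Here $r=2$ and $u^*\equiv\sin\bar y$. The same table applies when $T$ is small enough for Assumption 2 to hold.

The results have three limitations.

1) They do not cover general nonlinear or multi-input systems. In particular, the square-root tank model of [1] is not of the form (3) with $y=x_2$.
2) They count iterations, and not the arithmetic spent in Step 2.
3) For $2\le m\le r$, the worst initial schedule in Proposition 3 depends on $\epsilon$. For a fixed initial schedule and a problem with a sliding mode, we have shown only that the best decay exponent of an $m$-run lies between $r/(r+1-m)$ and $2m-1$. It is exactly $1$ for $m=1$ and exactly $2r$ for $m\ge r+1$.

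## VI. Appendix

**Proof of Lemma 1.** States and costates are uniformly bounded, by Gronwall's inequality. Let tildes refer to $u+\delta$, and put $\mathcal H_t(y):=L(y)+p_u(t)^\top g(y)$. Integrating the derivative of $p_u^\top(\tilde x-x)$ gives

$$J(u+\delta)-J(u)-\langle\phi_u,\delta\rangle=\int_0^T\big[\mathcal H_t(\tilde y)-\mathcal H_t(y)-\nabla\mathcal H_t(y)^\top(\tilde y-y)\big]dt.$$

By Assumption 2, this lies between two positive multiples of $\|\tilde y-y\|_{L^2}^2$.

Let $F(t):=We^{At}b$, and let $*$ denote convolution over $[0,t]$. Variation of constants and Assumption 1 give

$$\tilde y-y=F*\delta+We^{A\cdot}*\big(g(\tilde y)-g(y)\big),\qquad F*\delta=F^{(r-1)}(0)\,I^r\delta+F^{(r)}*I^r\delta.$$

The identity plus a Volterra operator with bounded kernel is invertible on $L^2(0,T)$, with bounds depending only on $T$ and the kernel's bound. Since $g(\tilde y)-g(y)$ is a bounded matrix times $\tilde y-y$, the first equation shows that $\|\tilde y-y\|_{L^2}$ and $\|F*\delta\|_{L^2}$ are comparable. The second equation, and its inner product with $F^{(r-1)}(0)\ne0$, show the same for $\|F*\delta\|_{L^2}$ and $\|\delta\|_*$. This proves (4).

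Next, $y=We^{At}x_0+F*u+We^{A\cdot}*g(y)$. The term $F*u$ is bounded in $W^{r,\infty}$, and the last term has one more derivative than $g(y)$. By induction, $y$ is bounded in $W^{r,\infty}$. The costate equation then gives the same for $p_u$, and hence for $Z:=g'(y)^\top p_u+\nabla L(y)$. Finally,

$$\phi_u(t)=\int_t^TF(s-t)^\top Z(s)\,ds$$

has $r$ more bounded derivatives than $Z$, because $F^{(j)}(0)=0$ for $j<r-1$. ∎

**Proof of Lemma 4.** Write $\phi:=\phi_v$ and $q_0:=(r+2)(2r+1)$. Fix $\epsilon_0\in(0,1]$ with $16q_0^2c_2T\epsilon_0\le1$, and put

$$N:=\lceil T(\epsilon_0\Delta)^{-1/(2r)}\rceil,\qquad h:=T/N.$$

Since $\Delta$ is bounded, $c\Delta\le h^{2r}\le\epsilon_0\Delta$.

*Step 1: A direction and its extension.* On $[0,T]$ let $e:=v^h-v$. By (5) and (8),

$$-\langle\phi,e\rangle\ge\tfrac34\Delta,\qquad\|e\|_*\le Ch^r.$$

Let $z_0:=I^re$ on $(-\infty,T]$. Extend it by the higher-order reflection

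$$z_0(T+s):=\sum_{l=1}^r\sigma_lz_0(T-ls)\qquad(s>0),$$

where the $\sigma_l$ solve the Vandermonde system $\sum_l\sigma_l(-l)^j=1$, $0\le j<r$. Then $z_0\in W^{r,\infty}(\mathbb R)$ is supported in $[0,2T]$, and $\|z_0\|_{L^1}\le Ch^r$. Also $|z_0^{(r)}|\le K_0$, where $K_0\ge1$ depends only on $r$.

Divide $[T,2T]$ into cells of length $h$. On each cell write $z_0^{(r)}=K_0(2\theta-1)$, round $\theta$ to $1_E$ by Lemma 2 with unit weight, and set $e:=K_0(2\cdot1_E-1)$. For this extension of $e$, the function $z:=I^re$ satisfies

$$\operatorname{supp}z\subset[0,2T],\qquad\|z\|_{L^1}\le Ch^r.\tag{12}$$

In particular, $e$ is balanced. Each cell splits into at most $2r+1$ intervals, called *blocks*, on which $v^h$ (before $T$) or $e$ (after $T$) is constant. The function $e$ has one sign on each block.

*Step 2: Windows and coefficient vectors.* Let $\chi$ be the cardinal B-spline of degree $r$. It is nonnegative, lies in $W^{r,\infty}(\mathbb R)$, and is supported in $[0,r+1]$. Its integer translates sum to one, and it satisfies the two-scale relation [6], [12]

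$$\chi(t/2)=\sum_{i=0}^{r+1}\omega_i\chi(t-i),\qquad\omega_i:=2^{-r}\binom{r+1}i.$$

The $\omega_i$ with even $i$ sum to one, as do those with odd $i$.

Put $H_j:=2^jh$. For the *window* $Q=Q_{j,k}:=[kH_j,(k+r+1)H_j]$, of level $j$, let $\chi_Q(t):=\chi(t/H_j-k)$.

Consider vectors $\theta\ge0$ indexed by the pairs $(k,B)$, where $B$ is a block in $Q_{0,k}$. There are at most $2q_0N$ such pairs. Define

$$e[\theta]:=\sum_{k,B}\theta_{k,B}\,\chi_{Q_{0,k}}1_Be,\qquad\mathcal L(\theta):=-\langle\phi,e[\theta]\rangle-\frac{\Delta}{8q_0N}\sum_{k,B}\theta_{k,B}.$$

Both are linear in $\theta$. The all-ones vector satisfies $e[\mathbf 1]=e$ and $\mathcal L(\mathbf 1)\ge\Delta/2$.

*Step 3: Passing from fine to coarse windows.* For each window $Q$ we construct vectors $\mu_Q,\gamma_Q,\rho_Q\ge0$ that involve only blocks in $Q$. At level zero, $\mu_{Q_{0,k}}$ has ones at the indices $(k,B)$ and zeros elsewhere. At later levels,

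$$\mu_{Q_{j+1,k}}:=\sum_i\omega_i\,\rho_{Q_{j,2k+i}}.$$

Given $\mu_Q$, consider the polyhedron of vectors $\theta\ge0$ that vanish wherever $\mu_Q$ does and for which $e[\theta]-e[\mu_Q]$ is balanced. On these coordinates it is defined by nonnegativity and $n$ equations, so each vertex has at most $n$ nonzero entries. Every point of it is a recession vector plus a convex combination of vertices. Thus

$$\mu_Q=\gamma_Q+(\text{a convex combination of vertices}),\tag{13}$$

where $\gamma_Q\ge0$ and $e[\gamma_Q]$ is balanced. Let $\rho_Q$ be a vertex at which $\mathcal L$ is largest. Then

$$\mathcal L(\mu_Q)\le\mathcal L(\gamma_Q)+\mathcal L(\rho_Q).\tag{14}$$

By induction and the two-scale relation, $e[\rho]-\chi_Qe$ is balanced for every vertex $\rho$.

Stop at the first level with $H_j\ge T$. At most $r+2$ windows of that level meet $(0,2T)$. Let $\gamma_{\rm top}$ be the sum of their vectors $\rho_Q$. Then $e[\gamma_{\rm top}]$ is balanced, because $e$ is.

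Let $\mathcal G$ be the finite list consisting of $\gamma_{\rm top}$ and the nonzero $\gamma_Q$. Each of its members has at most $q_0$ nonzero entries. The sum of the $\mu_Q$ of level $j+1$ equals the sum of the $\rho_Q$ of level $j$. Hence (14) telescopes to

$$\sum_{\theta\in\mathcal G}\mathcal L(\theta)\ge\mathcal L(\mathbf 1)\ge\Delta/2.\tag{15}$$

*Step 4: The total size of the pieces.* Let $\rho$ be a vertex associated with a window $Q$ of level $j$. For $\deg P<n$,

$$|\langle P,e[\rho]\rangle|=\Big|\int(P\chi_Q)^{(r)}z\Big|\le CH_j^{-r}\|z\|_{L^1(Q)}\|P\|_{L^\infty(Q)}.$$

The function $e[\rho]$ is supported on at most $n$ blocks, so it has at most $n-1$ sign changes. Apply Lemma 3 with $\psi(s)=1_{\{s<t\}}(t-s)^{n-1}/(n-1)!$. For $t$ within distance $2(r+1)H_j$ of $Q$, this gives

$$|I^ne[\rho](t)|\le CH_j^{n-1-r}\|z\|_{L^1(Q)}.\tag{16}$$

For $j\ge1$, (13) writes $e[\gamma_Q]$ as a combination, with bounded total weight, of such functions for $Q$ and for windows of level $j-1$ inside $Q$. By (9) and (16),

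$$\mathcal N(e[\gamma_Q])\le CH_j^{n-r-\vartheta}\|z\|_{L^1(Q)}.$$

For $j=0$ the same bound holds with an extra term $Ch^{n+1-\vartheta}$, since $|I^ne[\mu_Q]|\le Ch^n$ on $Q$. Also, (9) and (16) give $\mathcal N(e[\gamma_{\rm top}])\le C\|z\|_{L^1}$.

The windows of one level have bounded overlap, and $n-r-\vartheta<0$. Using (12) and summing a geometric series, we obtain

$$\sum_{\theta\in\mathcal G}\mathcal N(e[\theta])\le CNh^{n+1-\vartheta}+Ch^r\sum_{j\ge0}H_j^{n-r-\vartheta}+Ch^r\le Ch^{n-\vartheta}.\tag{17}$$

*Step 5: Selection and rounding.* By (15) and (17), some $\theta\in\mathcal G$ satisfies

$$\mathcal L(\theta)>0\qquad\text{and}\qquad\mathcal L(\theta)\ge c\Delta h^{\vartheta-n}\mathcal N(e[\theta]).$$

Both conditions are homogeneous, so we may rescale $\theta$ to have largest entry one. Then

$$-\langle\phi,e[\theta]\rangle\ge\frac\Delta{8q_0N}+c\Delta h^{\vartheta-n}\mathcal N(e[\theta]).\tag{18}$$

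Since the $\chi_{Q_{0,k}}$ sum to one, $e[\theta]=\Theta e$, where $0\le\Theta\le1$ and $\Theta$ vanishes outside at most $q_0$ blocks. Round $\Theta$ on each of these blocks by Lemma 2, with weight $e$. The result $\gamma=1_Ee$ is a balanced extended $q$-insertion, with $q:=(r+1)q_0$. By Lemma 2, and by (9) applied on each block,

$$|\langle\phi,\gamma-e[\theta]\rangle|\le q_0c_2h^{2r+1}\le\frac\Delta{16q_0N},\qquad\mathcal N(\gamma)\le\mathcal N(e[\theta])+Ch^{n+1-\vartheta}.$$

These bounds and (18) give (10). ∎

**Proof of Lemma 5.** We split a discrete version of $\gamma$ and then return to intervals.

*Step 1: Discretization.* Subdivide the intervals of $\gamma$ into pieces of length at most $\lambda$. On each piece where $\gamma$ has nonzero mass, replace it by the $n$-point Gaussian quadrature for the weight $|\gamma|$, taken with the sign of $\gamma$. This quadrature has interior nodes and positive weights, and it preserves the moments of order less than $2n$.

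We obtain a balanced measure $\hat\gamma$ with finite support. Its points form at most $q$ consecutive *groups*, one for each original interval, and each group has one sign. Since $\|I^n(\hat\gamma-\gamma)\|_\infty\le2\|\gamma\|_\infty\lambda^n$, we have $\mathcal N(\hat\gamma)\le2\mathcal N(\gamma)$ for small $\lambda$.

Let $[s]$ denote the unit mass at $s$. For $\mathbf s=(s_0<\dots<s_n)$, put

$$a_{\mathbf s}:=\sum_{j=0}^n\frac{[s_j]}{\prod_{k\ne j}(s_k-s_j)},\qquad H:=s_n-s_0.$$

This measure is $(-1)^n$ times the divided difference at $\mathbf s$. It is balanced, and its sign at $s_j$ is $(-1)^j$. The function $I^na_{\mathbf s}$ is a nonnegative B-spline supported in $[s_0,s_n]$, with integral $1/n!$ and maximum at most $1/((n-1)!H)$; see [6]. Therefore

$$\|a_{\mathbf s}\|_*+\mathcal N(a_{\mathbf s})\le CH^{-\vartheta}.\tag{19}$$

*Step 2: Removing mass in stages.* Let $\mu\ne0$ be the balanced measure remaining at the start of a stage. Divide its support into maximal strings $R_0<R_1<\cdots$ of points of equal sign. There are at least $n+1$ strings, since otherwise some polynomial of degree less than $n$ would have the sign of $\mu$ at every point. By symmetry, assume that $R_0$ is positive.

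Initially let $s_0$ be the last point $\xi$ of $R_0$, and let $s_j$ be the first point of $R_j$ for $1\le j\le n$. Subtract $a_{\mathbf s}$ at unit rate in an auxiliary time $\tau$. When the mass at $s_0$ is exhausted, move $s_0$ to the next point of its group on the left. When the mass at $s_j$, $j\ge1$, is exhausted, move $s_j$ to the next point of its group on the right. The stage ends when one of these $n+1$ groups is used up. After at most $q$ stages nothing remains.

We claim that, at time $\tau$ from the start of a stage, with current span $H=H(\tau)$,

$$\tau\le C\int_{|t-\xi|\le2H}|I^n\mu(t)|\,dt.\tag{20}$$

Let $\nu$ be the measure removed so far in this stage, and let $\pi(t):=\prod_{j=1}^n(s_j-t)$ for the current $\mathbf s$. Since $\pi$ has leading coefficient $(-1)^n$, we have $\langle\pi,a_{\mathbf s'}\rangle=1$ for every $\mathbf s'$. Hence $\langle\pi,\nu\rangle=\tau$.

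Take a smooth cutoff $0\le G\le1$ that equals one on $[s_0,\xi]$ and vanishes outside $(s_0-H,s_n)$. Let it rise on $[s_0-H,s_0]$ and fall on $[\xi,s_n]$ by rescaled copies of a fixed profile. All the roots of $\pi$ lie in $[\xi,s_n]$. Thus $|\pi^{(i)}|\le C(s_n-\xi)^{n-i}$ where $G$ falls, and $|\pi^{(i)}|\le CH^{n-i}$ where it rises. By Leibniz's rule,

$$\|(\pi G)^{(n)}\|_\infty\le C.$$

We now compare signs.

- The mass removed from $R_0$ lies where $G=1$. For $j\ge1$, the mass removed from $R_j$ has sign $(-1)^j$ and lies in $(s_{j-1},s_j]$, where $\pi$ has the opposite sign or vanishes. Hence $\langle\pi G,\nu\rangle\ge\langle\pi,\nu\rangle=\tau$.
- The mass remaining in $R_0$ lies where $\pi\ge0$. For $1\le j<n$, the mass remaining in $R_j$ lies in $[s_j,s_{j+1})$, where $\pi$ has the same sign or vanishes. All other remaining mass lies where $G=0$. Hence $\langle\pi G,\mu-\nu\rangle\ge0$.

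Adding the two inequalities gives

$$\tau\le\langle\pi G,\mu\rangle=(-1)^n\int(\pi G)^{(n)}I^n\mu,$$

which proves (20).

*Step 3: The total length.* We deduce that, over one stage,

$$\int H(\tau)^{-\vartheta}d\tau\le C\mathcal N(\mu).\tag{21}$$

For $\vartheta=0$ this is immediate from (20). For $\vartheta=1/2$, (20) bounds the measure of $\{\tau:H(\tau)\le\ell\}$ by $C\int_{|t-\xi|\le2\ell}|I^n\mu|$. Fubini's theorem then gives

$$\int H^{-1/2}d\tau=\frac12\int_0^\infty\big|\{H\le\ell\}\big|\,\ell^{-3/2}d\ell\le C\int|I^n\mu(t)|\,|t-\xi|^{-1/2}dt,$$

and (21) follows.

By (19) and (21), a stage increases the norm $\mathcal N$ of the remaining measure by at most a constant factor. Since there are at most $q$ stages, the integral $\Lambda$ of $H^{-\vartheta}$ over all of them satisfies $\Lambda\le C\mathcal N(\gamma)$, with $C$ independent of $\lambda$.

Cut the auxiliary time at the ends of the stages and at $M-1$ further points, so that each segment contributes at most $\Lambda/M$ to this integral. There are at most $q+M$ segments. Let $\hat\delta^i$ be the measure removed during the $i$th segment. By (19),

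$$\sum_i\|\hat\delta^i\|_*^2\le C\Lambda^2/M.\tag{22}$$

*Step 4: Return to intervals.* On each original interval, match the mass of $|\gamma|$ with the mass of its group in increasing order. Matched points are at most $\lambda$ apart.

Within a segment, mass is removed from only $n+1$ groups, and from one end of what remains of each. The removed mass is therefore matched with the restriction $\delta^i$ of $\gamma$ to $n+1$ subintervals of the original intervals. These restrictions are extended $(n+1)$-insertions, and they sum to $\gamma$.

Finally, $\|[s]-[s']\|_*\le C|s-s'|^{1/2}$ for $s,s'\in[0,2T]$. It follows that

$$\sum_i\|\delta^i-\hat\delta^i\|_*\le C\|\gamma\|_{L^1}\lambda^{1/2}.$$

For sufficiently small $\lambda$, this bound and (22) give (11). ∎
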